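\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\FIN}{\hfill$\bullet$\medskip}
\newcommand{\W}{\mathcal W_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemm}[Prop]{Lemma}
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Coro}[Prop]{Corollary}
\newtheorem{Nota}[Prop]{Remark}

\begin{document}

\title{Estimating the Wasserstein index of almost stochastic order under optimal tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The index $\eps_{\W}(F,G)$ of del Barrio, Cuesta-Albertos and Matr\'an measures the failure of $F\leq_{st}G$. Their central limit theorem for its empirical version requires bounded convex supports. We prove that a thresholded estimator is asymptotically normal and efficient under a tail condition on the influence functions. Of $F$ and $G$ themselves we only require finite variances and quantile functions without a common jump. No estimator can work under a weaker condition of the same type. For Lorentz conditions with weight $w$, a $\sqrt n$-consistent estimator exists if and only if $\int_0^1e^{-cw^2(t)/t}\,dt/t<\infty$ for some $c>0$. For influence functions in $L^2\log^\beta L$, one exists if and only if $\beta>1$. The result covers pairs with infinite fourth moments at which the empirical index converges at a polynomially slower rate.
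\end{abstract}

\section{Introduction}

Let $F$ and $G$ belong to $\mathcal F_2$, the set of distribution functions (d.f.'s) on the line with finite second moment, and let $F^{-1},G^{-1}$ be their left continuous quantile functions. The stochastic order $F\leq_{st}G$ means that $F^{-1}\leq G^{-1}$ on $(0,1)$. The squared $L_2$-Wasserstein distance splits into a part that contradicts this order and a part that agrees with it:
$$S:=\W^2(F,G)=S_++S_-,\qquad S_\pm=\int_0^1(F^{-1}(t)-G^{-1}(t))_\pm^2\,dt.$$
For $F\neq G$, del Barrio, Cuesta-Albertos and Matr\'an \cite{BCM} proposed the index
$$\eps=\eps_{\W}(F,G)=S_+/S.$$
Rejecting $\eps\geq\eps_0$ for a small $\eps_0$ is evidence that the order almost holds. Their test rests on Theorem 2.4 in \cite{BCM}: if $F_n,G_m$ are the empirical d.f.'s of independent samples and both supports are bounded and convex, then $\eps_{\W}(F_n,G_m)$ is asymptotically normal around $\eps$.

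Later work has dealt with unbounded supports for the underlying transportation costs. A central limit theorem (CLT) for $\W^2(F_n,G_m)$, centered at its expectation, is proved in \cite{BGL} for continuous quantile functions and finite fourth moments. Centering at $\W^2(F,G)$ is obtained there under further assumptions on the densities, and the search for sharper conditions is left open; see \cite{survey} for subsequent progress. The results closest to our problem are those of Berthet, Fort and Klein \cite{BFK} and Berthet and Fort \cite{BF}. They are centered at the population cost, and \cite{BF} allows asymmetric costs. For quadratic costs they need smooth positive densities and more than four moments. Irregular distributions are covered in \cite{HKSM} when the cost is bounded. Limit theorems for other indices of almost stochastic order can be found in \cite{Baillo} and \cite{Rioux}.

All of these results concern plug-in estimators. We ask instead for which classes of pairs $(F,G)$ the conclusion of the theorem in \cite{BCM} can be reached by \emph{some} estimator. Fourth moments are not the right yardstick for this question. The influence functions of the index are primitives of the displacement between $F$ and $G$. If the displacement is bounded, they are square integrable as soon as $F,G\in\mathcal F_2$. The empirical index cannot exploit this, because it matches the extremes of the two samples with each other.

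We construct an estimator that does exploit it (Theorem \ref{main}), and we show that its tail condition is the best possible for any estimator, both in the scale of Lorentz conditions and in the scale $L^2\log^\beta L$ (Theorem \ref{lower} and Corollary \ref{iff}). In the first scale the boundary is the integral test known from the theory of weighted empirical processes \cite{OReilly,CCHM}. In particular, a finite information bound does not make the index estimable at rate $\sqrt n$, and neither do finite fourth moments. The phenomenon of a finite but unattainable information bound was found for other functionals by Ritov and Bickel \cite{RB}.

Several of our tools are borrowed. Differences of empirical d.f.'s are thresholded in \cite{LSW} to estimate contact sets, and bands of iterated logarithm shape are used in \cite{DW}. The lower bounds use mixtures of sparse alternatives, as in \cite{IS}, and priors with matching moments, as in \cite{LNS,CL}. Matching moments were applied to Wasserstein distances in higher dimension in \cite{NWR}.

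Section 2 defines the estimator, states the results and applies them to testing, with normal and Student laws as examples. The longer proofs are collected in the Appendix.

\section{Main results}

We write $\underline t=\min(t,1-t)$, and accordingly $\underline F=\min(F,1-F)$. On $\mathbb R^2$ we define
$$\Delta(x,y)=\operatorname{sgn}(x-y)\,(G(y)-F(x)),\qquad u(x,y)=\max(\underline F(x),\underline G(y)),$$
and the sets $A=\{\Delta>0\}$, $A_+=A\cap\{x>y\}$, $A_-=A\cap\{x<y\}$. Thus $A$ is the region between the diagonal and the quantile-quantile curve. Double integrals are taken with respect to planar Lebesgue measure, $\ell_2$. We start from a one-sided form of a classical identity (see Section 2 in \cite{BL}).

\begin{Prop}\label{area}
$S_\pm=2\iint_{A_\pm}\Delta$.
\end{Prop}

\noindent\textbf{Proof.} The number $(F^{-1}(t)-G^{-1}(t))_+^2$ is twice the area of the triangle $\{G^{-1}(t)\leq y<x<F^{-1}(t)\}=\{y<x,\ F(x)<t\leq G(y)\}$. Integration in $t$ gives the formula for $S_+$. For $S_-$, exchange $F$ and $G$. \FIN

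We call $w:[0,1]\to[0,\infty)$ a \emph{weight} if $w(0)=0$ and, on $(0,1]$, $w$ is positive and nondecreasing and $w(t)/t$ is nonincreasing. We set
$$\mathcal I(w,c)=\int_0^1\exp\Big(-\frac{c\,w^2(t)}t\Big)\frac{dt}t,\qquad J_w(F,G)=\iint_Aw(u).$$
The main example is $w_*(t)=\sqrt{t\log\log(e^e/t)}$, for which $\mathcal I(w_*,c)<\infty$ exactly when $c>1$.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d.\ samples from $F$ and $G$, with generic elements $X$ and $Y$. Throughout, $m=m(n)$, $n/(n+m)\to\lambda\in(0,1)$ and $N=nm/(n+m)$. Let $\hat\Delta,\hat u$ be the functions $\Delta,u$ computed from $F_n,G_m$. For a weight $w$ and a constant $\kappa\geq0$ our estimator is
\begin{equation}\label{estimator}
\hat A=\{\sqrt N\,\hat\Delta>\kappa\,w(\hat u)\},\qquad\tilde S_\pm=2\iint_{\hat A_\pm}\hat\Delta,\qquad\tilde\eps=\frac{\tilde S_+}{\tilde S},
\end{equation}
where $\hat A_\pm=\hat A\cap\{\pm(x-y)>0\}$ and $\tilde S=\tilde S_++\tilde S_-$. The integrals are finite sums over the rectangles determined by the order statistics. The choice $\kappa=0$ gives $\eps_{\W}(F_n,G_m)$.

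To describe the limit, let $\tau(r)=\max(P(|X|\geq r),P(|Y|\geq r))$. On $A_+$ we have $u\leq\min(G(y),1-F(x))$ and $\max(|x|,|y|)=\max(x,-y)$, and symmetrically on $A_-$. Hence
\begin{equation}\label{tail}
u(x,y)\leq\tau(\max(|x|,|y|))\quad\text{on }A,
\end{equation}
so that $\iint_Au<\infty$ for $F,G\in\mathcal F_2$. Put $a(x,y)=2(1-\eps)/S$ if $x>y$ and $a(x,y)=2\eps/S$ otherwise. The \emph{influence functions} are
\begin{equation}\label{influence}
\phi(z)=\iint_Aa\,\big(F(x)-\ind_{\{z\leq x\}}\big),\qquad\psi(z)=\iint_Aa\,\big(\ind_{\{z\leq y\}}-G(y)\big).
\end{equation}
By Fubini's theorem $\phi(X)$ and $\psi(Y)$ are integrable and centered. By Minkowski's inequality they are square integrable if $\iint_A\sqrt u<\infty$. We define
$$\sigma_\lambda^2=(1-\lambda)E\phi^2(X)+\lambda E\psi^2(Y),\qquad\tilde\sigma^2=\frac Nn\int\tilde\phi^2dF_n+\frac Nm\int\tilde\psi^2dG_m.$$
Here $\tilde a,\tilde\phi,\tilde\psi$ are obtained by using $\hat A,\tilde\eps,\tilde S,F_n,G_m$ in place of $A,\eps,S,F,G$. If $\tilde S=0$ we set $\tilde\eps=\tilde\sigma=1$.

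We say that $F$ and $G$ have a \emph{common gap} if $F^{-1}$ and $G^{-1}$ jump at the same point of $(0,1)$. This cannot happen if one of the two supports is convex. Since the length of $\{F=t\}$ is the jump of $F^{-1}$ at $t$, and jumps are countable, in the absence of common gaps we have
\begin{equation}\label{null}
\ell_2\{(x,y):0<F(x)=G(y)<1\}=0.
\end{equation}
In that case, with $h(v)=(1-\eps)v_+^2-\eps v_-^2$, definition (\ref{influence}) gives
$$\phi'(x)=\frac{h'(x-G^{-1}(F(x)))}S,\qquad\psi'(y)=-\frac{h'(F^{-1}(G(y))-y)}S$$
almost everywhere on $\{0<F<1\}$ and $\{0<G<1\}$, respectively.

\begin{Theo}\label{main}
Let $F\neq G$ belong to $\mathcal F_2$ and let $w$ be a weight. Then $\tilde\eps\to\eps$ a.s. Assume further that $\mathcal I(w,c)<\infty$ for some $c>0$, that $\kappa\geq18\sqrt c$ and that $J_w(F,G)<\infty$. Then $\sigma_\lambda<\infty$, and $\sigma_\lambda>0$ if $0<\eps<1$. Define $R_n$ by
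\begin{equation}\label{expansion}
\tilde\eps-\eps=\frac1n\sum_{i=1}^n\phi(X_i)+\frac1m\sum_{j=1}^m\psi(Y_j)+\frac{R_n}{\sqrt N}.
\end{equation}
\begin{itemize}
\item[a)] If there is no common gap, then $R_n\to0$ and $\tilde\sigma\to\sigma_\lambda$ in probability, and
\begin{equation}\label{clt}
\sqrt{\frac{nm}{n+m}}\,(\tilde\eps-\eps)\to_wN(0,\sigma_\lambda^2).
\end{equation}
\item[b)] For arbitrary supports and every $\delta>0$,
$$\limsup_nP(|R_n|+|\tilde\sigma-\sigma_\lambda|>\delta)\leq\theta(\kappa),$$
where $\theta(\kappa)$ depends only on $w$ and $\kappa$, and $\theta(\kappa)\to0$ as $\kappa\to\infty$.
\end{itemize}
\end{Theo}

In case a), $\sigma_\lambda^2$ is the nonparametric information bound, so $\tilde\eps$ is efficient (Remark \ref{efficiency}). When $0<\eps<1$, the function $a$ is bounded away from zero, and $J_w(F,G)<\infty$ is equivalent to
\begin{equation}\label{lorentz}
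\int w(\underline F)\,\phi'\,dx+\int w(\underline G)\,|\psi'|\,dy<\infty.
\end{equation}
This is a Lorentz condition on the monotone functions $\phi$ and $\psi$. It can be checked through moments. We write $\xi\in L^2\log^\beta L$ if $E\xi^2\log^\beta(e+|\xi|)<\infty$.

\begin{Prop}\label{moments}
Let $\beta>1$. Each of the following implies $J_{w_*}(F,G)<\infty$:
\begin{itemize}
\item[i)] $0<\eps<1$ and $\phi(X),\psi(Y)\in L^2\log^\beta L$;
\item[ii)] $X^2,Y^2\in L^2\log^\beta L$;
\item[iii)] $F^{-1}-G^{-1}$ is bounded and $X,Y\in L^2\log^\beta L$.
\end{itemize}
\end{Prop}

\noindent\textbf{Proof.} Let $\xi\in L^2\log^\beta L$ and $q(s)=P(|\xi|\geq s)$. For $s\geq e$,
$$w_*(q(s))\leq w_*(s^{-4})+\big(q(s)\,s\log^\beta s\big)^{1/2}\Big(\frac{\log\log(e^es^4)}{s\log^\beta s}\Big)^{1/2}.$$
By the Cauchy--Schwarz inequality, $\int_0^\infty w_*(P(|\xi|\geq s))\,ds<\infty$.

For i), monotonicity of $\phi$ gives $\underline F(x)\leq P(|\phi(X)|\geq|\phi(x)|)$. The substitution $s=\phi(x)$ bounds the first integral in (\ref{lorentz}) by $2\int_0^\infty w_*(P(|\phi(X)|\geq s))\,ds$, and the second is handled in the same way. For ii), (\ref{tail}) gives $J_{w_*}\leq4\int_0^\infty w_*(\tau(\sqrt s))\,ds$. For iii), let $b=\sup|F^{-1}-G^{-1}|$. The proof of Proposition \ref{area} shows that $A\subset\{|x-y|\leq b\}$, so $J_{w_*}\leq4b\int_0^\infty w_*(\tau(s))\,ds$. \FIN

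Thus one estimator, with $w=w_*$ and any $\kappa>18$, serves in all three cases. The constant $18$ has not been optimized, and a slightly larger weight removes the restriction on $\kappa$. For $w(t)=\sqrt{t\log(e/t)}$, $\mathcal I(w,c)$ is finite for all $c>0$, so every $\kappa>0$ is allowed, and the proof above works for $\beta>2$.

We turn to the converse. An estimator is any sequence $T_n$ of measurable functions of the two samples. It is \emph{$\sqrt n$-consistent at} $(F,G)$ if $\sqrt n(T_n-\eps)$ is bounded in probability. We call a pair in $\mathcal F_2\times\mathcal F_2$ \emph{regular} if $F$ and $G$ have densities and the same convex support, $0<\eps<1$ and $\sigma_\lambda<\infty$.

\begin{Theo}\label{lower}
Let $T_n$ be any estimator.
\begin{itemize}
\item[a)] If $w$ is a weight with $\mathcal I(w,c)=\infty$ for every $c>0$, there is a regular pair with $J_w(F,G)<\infty$ at which $T_n$ is not $\sqrt n$-consistent.
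\item[b)] There is a regular pair with $X^2,Y^2,\phi(X),\psi(Y)\in L^2\log L$ at which $T_n$ is not $\sqrt n$-consistent.
\end{itemize}
\end{Theo}

The pair does not change with $n$, and $G$ does not depend on the estimator. Theorems \ref{main} and \ref{lower} and Proposition \ref{moments} together give the following characterization.

\begin{Coro}\label{iff}
Consider pairs in $\mathcal F_2\times\mathcal F_2$ with $0<\eps<1$ and no common gap. For a weight $w$, the following are equivalent:
\begin{itemize}
\item[i)] some estimator satisfies (\ref{clt}) at every such pair with $J_w(F,G)<\infty$;
\item[ii)] some estimator is $\sqrt n$-consistent at every such pair with $J_w(F,G)<\infty$;
\item[iii)] $\mathcal I(w,c)<\infty$ for some $c>0$.
\end{itemize}
If the condition $J_w(F,G)<\infty$ is replaced by $\phi(X),\psi(Y)\in L^2\log^\beta L$, or by $X^2,Y^2\in L^2\log^\beta L$, then i) and ii) are each equivalent to $\beta>1$.
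\end{Coro}

For comparison, we record what the same method gives for the empirical index. Part a) is of the same kind as the known theorems for transportation costs. Part b) shows that the threshold cannot be omitted from Theorem \ref{main}.

\begin{Prop}\label{plugin}
Let $F\neq G$ belong to $\mathcal F_2$ and let $\hat\eps=\eps_{\W}(F_n,G_m)$.
\begin{itemize}
\item[a)] If there is no common gap and $\int_0^\infty r\sqrt{\tau(r)}\,dr<\infty$, then $\hat\eps$ satisfies (\ref{expansion}) with $R_n=o_P(1)$, and hence (\ref{clt}).
\item[b)] If $F$ is Student's law with $\nu\in(2,4)$ degrees of freedom, $0<\eps<1$ and $m=n$, then $P(|\hat\eps-\eps|\leq r_n)\to0$ whenever $r_n=o(n^{2/\nu-1})$.
\end{itemize}
\end{Prop}

For bounded convex supports we therefore have $\tilde\eps-\hat\eps=o_P(N^{-1/2})$, and we recover the asymptotic normality in \cite{BCM}. The variance printed in the arXiv version of that paper should be replaced by $\sigma_\lambda^2$. Indeed, that expression is multiplied by $s^{-4}$ when the data are multiplied by $s>0$, whereas the index does not change.

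We can now test $H_0:\eps\geq\eps_0$, for $0<\eps_0<1$, by rejecting when the upper confidence bound
$$\tilde\eps+N^{-1/2}\,\tilde\sigma\,\Phi^{-1}(1-\alpha)$$
is smaller than $\eps_0$, where $\Phi$ is the standard normal d.f. In case a) of Theorem \ref{main} the test is consistent and has asymptotic level $\alpha$. With common gaps, which may occur for discrete data, its asymptotic level is at most $\alpha+\theta(\kappa)$. These statements hold for each fixed pair; no uniformity in $(F,G)$ is claimed.

Two examples show the range of the results. Distinct normal laws, which are used in the simulations of \cite{BCM} but lie outside its theorem, satisfy both Proposition \ref{moments} ii) and Proposition \ref{plugin} a). For them both estimators are efficient. Now let $F$ be Student's law with three degrees of freedom and let $G$ be the law of $X+\frac12+\tanh X$. The displacement is bounded and changes sign, so $0<\eps<1$ and Proposition \ref{moments} iii) applies. Here $\tilde\eps$ is asymptotically normal at rate $n^{-1/2}$, while the error of the empirical index is of order at least $n^{-1/3}$.

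\section{Appendix}

We may take $X_i=F^{-1}(U_i)$ and $Y_j=G^{-1}(U'_j)$ for uniform samples with empirical processes $\alpha_n$ and $\alpha'_m$. Then $\sqrt n(F_n-F)=\alpha_n\circ F$ and $\sqrt m(G_m-G)=\alpha'_m\circ G$. The letter $C$ denotes constants that do not depend on the sample sizes.

For $k\geq1$ let $t_k=2^{-k}$, $I_k=(t_k,2t_k]$ and $\omega_k=w(t_k)/\sqrt{t_k}$. The monotonicity properties of a weight give $\omega_k^2/2\leq w^2(t)/t\leq2\omega_k^2$ on $I_k$. Therefore
\begin{equation}\label{series}
\sum_ke^{-2c\omega_k^2}\leq\frac{\mathcal I(w,c)}{\log2}\leq\sum_ke^{-c\omega_k^2/2}.
\end{equation}
In particular, $\mathcal I(w,c)<\infty$ implies that $\omega_k\to\infty$ and that $\sqrt t\leq Cw(t)$. The first lemma is a version of the classical weighted bounds \cite{OReilly,CCHM}. We prove it in the form that we need.

\begin{Lemm}\label{band}
Assume $\mathcal I(w,c)<\infty$ and let
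$$p(K,\eta)=\sup_nP\big(|\alpha_n(t)|>Kw(\underline t)\text{ for some $t$ with }\underline t\leq\eta\big).$$
Then $\lim_{\eta\to0}p(K,\eta)=0$ if $K\geq6\sqrt c$, and $\lim_{K\to\infty}p(K,\frac12)=0$.
\end{Lemm}

\noindent\textbf{Proof.} By symmetry it suffices to consider $0<t\leq\eta=2t_{k_0}$, with $k_0\geq2$. The number $\Lambda=K\inf_{k\geq k_0}\omega_k$ tends to infinity in both limits, so we assume $\Lambda\geq2$. The process $\alpha_n(t)/(1-t)$ is a martingale. Doob's inequality and Bernstein's bound for the binomial moment generating function give, for $s\leq1/2$,
$$P\Big(\sup_{t\leq s}|\alpha_n(t)|>z\Big)\leq2\exp\Big(-\frac{z^2}{4(s+z/\sqrt n)}\Big)\leq2e^{-z^2/(8s)}+2e^{-z\sqrt n/8}.$$
We apply this with $s=2t_k$ and $z=Kw(t_k)$ to each $k\geq k_0$ with $nt_k\geq1/\Lambda$. The probability that $|\alpha_n|>Kw$ somewhere on these $I_k$ is at most
$$2\sum_{k\geq k_0}e^{-K^2\omega_k^2/16}+2\sum_{i\geq0}e^{-\sqrt{2^i\Lambda}/8}.$$
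The remaining $I_k$ lie in $(0,2/(n\Lambda))$, which contains no $U_i$ with probability at least $1-2/\Lambda$. On that event, for $t$ in one of them,
$$|\alpha_n(t)|=\sqrt n\,t\leq2\sqrt{t_k}\leq\Lambda\sqrt{t_k}\leq Kw(t).$$
The bounds do not depend on $n$, and by (\ref{series}) they vanish in both limits. \FIN

\noindent\textbf{Proof of Theorem \ref{main}.} Almost surely $F_n^{-1}\to F^{-1}$ and $G_m^{-1}\to G^{-1}$ in $L_2(0,1)$. Proposition \ref{area} gives $\tilde S_\pm\leq\int_0^1(F_n^{-1}-G_m^{-1})_\pm^2$, so $\limsup\tilde S_\pm\leq S_\pm$. By the Glivenko--Cantelli theorem, almost surely every point of $A$ is eventually in $\hat A$. Fatou's lemma then gives $\liminf\tilde S_\pm\geq S_\pm$. Hence $\tilde S_\pm\to S_\pm$ and $\tilde\eps\to\eps$ a.s.

Under the further assumptions, $\iint_A\sqrt u\leq CJ_w(F,G)$, so $\sigma_\lambda<\infty$. Moreover, $E\phi^2(X)$ is the integral over $A\times A$ of
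$$a(x,y)\,a(x',y')\,F(\min(x,x'))\,\big(1-F(\max(x,x'))\big),$$
and similarly for $\psi$. If $0<\eps<1$ and $\sigma_\lambda=0$, it follows that $u=0$ a.e.\ on $A$. As $S_+>0$, there are then $y<x$ with $G(y)=1$ and $F(x)=0$. This forces $S_-=0$, a contradiction.

The main task is to control the symmetric difference $D=A\,\triangle\,\hat A$ through
$$\rho_n=\iint_D\big(\sqrt N|\hat\Delta|+\sqrt{\hat u}\big).$$
Let $K=\kappa/3$. For $0<\eta\leq1/2$, let $\Omega_\eta$ be the event that $|\alpha_n(t)|$ and $|\alpha'_m(t)|$ are at most $Kw(\underline t)$ whenever $\underline t\leq\eta$. Its complement has probability at most $2p(K,\eta)$, and we set $\theta(\kappa)=2p(\kappa/3,\frac12)$. Since $N\leq\min(n,m)$, on $\Omega_\eta$ we have
\begin{equation}\label{good}
\sqrt N|\hat\Delta-\Delta|\leq2Kw(u),\quad\sqrt N|\hat u-u|\leq Kw(u)\qquad\text{where }u\leq\eta.
\end{equation}
Let $M=\|\alpha_n\|_\infty+\|\alpha'_m\|_\infty+\kappa w(1)$, which is $O_P(1)$. From the definitions of $A$ and $\hat A$, both $|\Delta|$ and $|\hat\Delta|$ are at most $M/\sqrt N$ on $D$. We work on $\Omega_\eta\cap\{M\leq\eta\sqrt N/2\}$, where the second event has probability tending to one. If $s,t\in[0,1]$ and $|s-t|\leq1/4$, then $|s-t|\leq\max(\underline s,\underline t)$. Consequently,
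\begin{equation}\label{small}
|\hat\Delta|\leq\hat u\quad\text{on }D.
\end{equation}

First, we claim that \emph{no point of $\hat A\setminus A$ has $u\leq\eta$}. At such a point, (\ref{good}) and (\ref{small}) would give
$$3Kw(\hat u)<\sqrt N\hat\Delta\leq\min\big(2Kw(u),\sqrt N\hat u\big).$$
Thus $w(\hat u)<\frac23w(u)$, $0<\hat u<u$ and $w(\hat u)/\hat u<\sqrt N/(3K)$. Since $w(t)/t$ is nonincreasing, (\ref{good}) leads to the contradiction
$$w(u)\leq w(\hat u)+(u-\hat u)\frac{w(\hat u)}{\hat u}<\frac23w(u)+\frac13w(u).$$
This claim is the reason why no integrability is needed outside $A$.

Second, \emph{at points of $A\setminus\hat A$ with $u\leq\eta$ we have $\sqrt N|\hat\Delta|\leq2\kappa w(u)$}. The lower bound $\sqrt N\hat\Delta\geq-2Kw(u)$ follows from $\Delta>0$ and (\ref{good}). If $\hat u\leq2u$, then $\sqrt N\hat\Delta\leq\kappa w(\hat u)\leq2\kappa w(u)$. If $\hat u>2u$, then (\ref{small}) and (\ref{good}) give $\sqrt N\hat\Delta\leq2\sqrt N(\hat u-u)\leq2Kw(u)$.

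The two claims show that
\begin{equation}\label{rho}
\rho_n\leq\iint_{A\cap\{u\leq\eta\}}\big(2\kappa w(u)+\sqrt{\hat u}\big)+(M+1)\,\ell_2(D\cap\{u>\eta\}).
\end{equation}
By Jensen's inequality, $E\hat u\leq\underline F(x)+\underline G(y)$, so $E\sqrt{\hat u}\leq\sqrt{2u}\leq Cw(u)$. The expectation of the first term in (\ref{rho}) therefore tends to zero with $\eta$, uniformly in $n$.

For the second term, recall that $|F(x)-G(y)|\leq M/\sqrt N\leq\eta/2$ on $D$. Hence
\begin{equation}\label{bulk}
D\cap\{u>\eta\}\subset\Gamma_\eta\cap\{|F(x)-G(y)|\leq M/\sqrt N\},
\end{equation}
where $\Gamma_\eta=\{\underline F(x)\geq\eta/2,\ \underline G(y)\geq\eta/2\}$ is a bounded rectangle. In case a), (\ref{null}) shows that the area of this set is $o_P(1)$ for fixed $\eta$. Letting $n\to\infty$ and then $\eta\to0$, Lemma \ref{band} gives $\rho_n=o_P(1)$.

In case b) we restrict to $\Omega_{1/2}$, which is contained in every $\Omega_\eta$. The first claim, with $\eta=1/2$, gives $\hat A\subset A$. We may thus add the condition $F(x)\neq G(y)$ on the right of (\ref{bulk}), and the area is $o_P(1)$ without using (\ref{null}). Hence $\rho_n\ind_{\Omega_{1/2}}=o_P(1)$.

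It remains to bound $R_n$ and $\tilde\sigma-\sigma_\lambda$ in terms of $\rho_n$. We have
$$\Big|\tilde S_\pm-S_\pm-2\iint_{A_\pm}(\hat\Delta-\Delta)\Big|\leq2\iint_D|\hat\Delta|,$$
and $\tilde S(\tilde\eps-\eps)=(1-\eps)(\tilde S_+-S_+)-\eps(\tilde S_--S_-)$. By Fubini's theorem,
$$\iint_Aa\,\big[(G_m-G)(y)-(F_n-F)(x)\big]=\frac1n\sum_i\phi(X_i)+\frac1m\sum_j\psi(Y_j)=:Z_n.$$
Combining these relations,
\begin{equation}\label{linear}
|\tilde S(\tilde\eps-\eps)-SZ_n|\leq2\iint_D|\hat\Delta|.
\end{equation}
Since $\sqrt NZ_n\to_wN(0,\sigma_\lambda^2)$ and $\tilde S\to S>0$, we get $|R_n|\leq O_P(1)\rho_n+o_P(1)$.

Finally, the function $z\mapsto F_n(x)-\ind_{\{z\leq x\}}$ has norm at most $\sqrt{\hat u(x,y)}$ in $L_2(F_n)$. Minkowski's inequality yields
$$\Big\|\tilde\phi-\Big(\phi-\int\phi\,dF_n\Big)\Big\|_{L_2(F_n)}\leq\|\tilde a\|_\infty\rho_n+\|\tilde a-a\|_\infty\iint_A\sqrt{\hat u}.$$
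The last integral has bounded expectation, $\|\tilde a-a\|_\infty\to0$ a.s., and the sample variance of the $\phi(X_i)$ converges to $E\phi^2(X)$. The same holds for $\psi$. So $|\tilde\sigma-\sigma_\lambda|\leq O_P(1)\rho_n+o_P(1)$, and both a) and b) follow. \FIN

\begin{Nota}\label{efficiency}{\em
Assume that there is no common gap. Let $dF_s=(1+sg_1)dF$ and $dG_s=(1+sg_2)dG$, with $g_1,g_2$ bounded and centered. The corresponding function $\Delta_s$ is affine in $s$, and $|\Delta_s-\Delta|\leq C|s|u$. For small $s$, (\ref{tail}) applied to both pairs gives $u\leq4\tau(\max(|x|,|y|))$ wherever $\Delta>0$ or $\Delta_s>0$. By (\ref{null}) and dominated convergence we may differentiate in Proposition \ref{area}, which gives
$$\frac d{ds}\eps_{\W}(F_s,G_s)\Big|_{s=0}=\int\phi g_1\,dF+\int\psi g_2\,dG.$$
Bounded scores are dense among the centered square integrable ones. Hence, when $\sigma_\lambda<\infty$, $(\phi,\psi)$ is the efficient influence function and $\sigma_\lambda^2$ is the information bound (see Chapter 25 in \cite{vdV}). \FIN}
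\end{Nota}

\noindent\textbf{Proof of Proposition \ref{plugin}.} a) By assumption $\sqrt{\tau(\max(|x|,|y|))}$ is integrable on $\mathbb R^2$, so $\sigma_\lambda<\infty$ by (\ref{tail}). Inequality (\ref{linear}) also holds for $\kappa=0$. It thus suffices to show that $\iint\zeta_n\to0$, where $\zeta_n=\sqrt NE(|\hat\Delta|\ind_D)$.

On $D$ both $|\hat\Delta|$ and $|\Delta|$ are now at most $|\hat\Delta-\Delta|$, and $NE(\hat\Delta-\Delta)^2\leq u$. Therefore $\zeta_n\leq\sqrt u$, and $\zeta_n\leq u/(\sqrt N|\Delta|)$ where $\Delta\neq0$. By (\ref{null}), $\zeta_n\to0$ a.e.

We conclude by dominated convergence once we check that $\zeta_n\leq2\sqrt{\tau(\max(|x|,|y|))}$. On $A$ this follows from (\ref{tail}). Off $A$, suppose that $y<x$, the other case being symmetric. For any $s\in[G(y),F(x)]$,
$$|\hat\Delta|\ind_D=\hat\Delta_+\leq(G_m(y)-s)_++(s-F_n(x))_+.$$
Binomial laws increase stochastically with the success probability, so $\zeta_n\leq2\sqrt{s(1-s)}$. The choices $s=G(y)$ and $s=F(x)$ give the required bound.

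b) In terms of order statistics,
$$n\,\W^2(F_n,G_n)\,(\hat\eps-\eps)=\sum_{i=1}^nh(X_{(i)}-Y_{(i)}).$$
Since $\W^2(F_n,G_n)\to S$, it suffices to show that the sum falls in $[-2Snr_n,2Snr_n]$ with vanishing probability. For $d\geq0$ we have $h(v+d)-h(v)\geq\eps(1-\eps)d^2$. Given the $Y_j$ and $X_{(1)},\dots,X_{(n-1)}$, the event therefore confines $X_{(n)}$ to an interval of length at most $C\sqrt{nr_n}=o(n^{1/\nu})$. The conditional density of $X_{(n)}$ is $F'(x)/(1-F(X_{(n-1)}))$ for $x>X_{(n-1)}$, which is at most $C/X_{(n-1)}$ when $X_{(n-1)}\geq1$. As $n^{-1/\nu}X_{(n-1)}$ converges in law to a positive random variable, the conditional probability tends to zero in probability. \FIN

We now prepare the proof of Theorem \ref{lower}. Let $h_k$ equal $-1$ on the left half of $I_k$, $1$ on the right half and $0$ elsewhere. For $\gamma\in[-\frac12,\frac12]^{\mathbb N}$ let $P_\gamma$ be the law on $(0,1]$ with density $1+\sum_k\gamma_kh_k$, and let $H_\gamma$ be its d.f. The map $H_\gamma$ sends each $I_k$ onto itself and moves its midpoint by $-\gamma_kt_k/2$.

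Fix $d_1=8$ and numbers $0<d_k\leq t_k^{-1/4}$, $k\geq2$. We call $Q:(0,1]\to\mathbb R$ \emph{admissible} if it is continuous and strictly increasing, $Q(1)=0$, and on each $I_k$ it is piecewise linear with total increment $d_k$. We consider the pairs
\begin{equation}\label{family}
G^{-1}=Q,\qquad F^{-1}=Q\circ H_\gamma^{-1}.
\end{equation}
They have densities and the same convex support, and they belong to $\mathcal F_2$ because $|Q(t)|\leq Ct^{-1/4}$. At a point of $A$, the value $G(y)$ lies between the distinct numbers $G(x)$ and $F(x)=H_\gamma(G(x))$. Hence
\begin{equation}\label{squares}
A\subset\bigcup_{k:\gamma_k\neq0}Q(I_k)\times Q(I_k).
\end{equation}
The $k$-th square has area $d_k^2$, and $u\leq2t_k$ on it. Finally, we put $b_k=d_k^2t_k/2$ and, for a finite set $B$,
$$s_B(\gamma)=\sum_{k\in B}b_k\big((\gamma_k)_+,(\gamma_k)_-\big)\in\mathbb R^2.$$
The next lemma assembles a sequence of testing problems into a single bad pair.

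\begin{Lemm}\label{assemble}
Let $n_1<n_2<\cdots$ be positive integers and let $B_1,B_2,\dots$ be disjoint finite subsets of $\{3,4,\dots\}$ with
\begin{equation}\label{far}
\sum_{i>j}\sum_{k\in B_i}\sqrt{t_k}\leq n_j^{-2}\quad\text{for all }j.
\end{equation}
Let $\mu_{j,0},\mu_{j,1}$ be probabilities on $[-\frac12,\frac12]^{B_j}$ such that:
\begin{itemize}
\item[i)] for any fixed values of the coordinates outside $B_j$, the mixtures $\int P_\gamma^{\otimes n_j}d\mu_{j,i}$, $i=0,1$, are at total variation distance at most $1/4$;
\item[ii)] $\int s_{B_j}d\mu_{j,1}-\int s_{B_j}d\mu_{j,0}$ equals $(\delta_j,0)$ or $(\delta_j,\delta_j)$, where $\delta_j>0$ and $\sqrt{n_j}\,\delta_j\to\infty$;
\item[iii)] the coordinates of $s_{B_j}$ have variances $O(1/n_j)$ under $\mu_{j,0}$ and $\mu_{j,1}$.
\end{itemize}
Then there is an admissible $Q$ with the following property. For every estimator $T_n$ there is $\gamma$ such that the pair (\ref{family}) has $0<\eps<1$ and $T_n$ is not $\sqrt n$-consistent at it. Moreover, $\gamma$ vanishes outside $\{1,2\}\cup\bigcup_jB_j$, and its restriction to each $B_j$ is in the support of $\mu_{j,0}$ or of $\mu_{j,1}$.
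\end{Lemm}

\noindent\textbf{Proof.} Let $q_k(\gamma_k)=\int_{I_k}(Q\circ H_\gamma^{-1}-Q)^2$. This term contributes to $S_+$ if $\gamma_k>0$ and to $S_-$ if $\gamma_k<0$. It is at most $d_k^2t_k\leq\sqrt{t_k}$ for $k\geq2$. If $Q$ were replaced on $I_k$ by a step of height $d_k$ at the midpoint, $q_k(\gamma_k)$ would equal $b_k|\gamma_k|$. Admissible functions approximate this step in $L_2(I_k)$, and composition with $H_\gamma^{-1}$ multiplies squared norms by at most $3/2$. Working on each $I_k$ separately, we can thus fix $Q$ so that
$$|q_1(-\tfrac12)-8|\leq1,\qquad\sum_{k\in B_j}\ \sup_{|g|\leq1/2}\big|q_k(g)-b_k|g|\big|\leq\frac1{n_j}\quad\text{for all }j.$$

Take $\gamma_1=-\frac12$, $\gamma_2=\frac12$, and $\gamma_k=0$ at the other indices outside the blocks $B_j$. Since $\sum_{k\geq2}\sqrt{t_k}<2$, we have $0<S_+\leq2$ and $7\leq S_-\leq11$, whatever the values on the blocks. On $[0,2]\times[7,11]$ the function $f(s,t)=s/(s+t)$ is Lipschitz, and its derivatives along the vectors $(1,0)$ and $(1,1)$ are at least $5/169>1/34$.

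We choose $\gamma$ block by block. Suppose that it has been chosen on $B_1,\dots,B_{j-1}$, and set it provisionally to zero on the blocks after $B_j$. Let $s^*$ be the contribution of $\{1,2\}\cup B_1\cup\dots\cup B_{j-1}$ to $(S_+,S_-)$. For $i=0,1$ put $z_i=\int s_{B_j}d\mu_{j,i}$ and $\eps^{(i)}=f(s^*+z_i)$. Both points $s^*+z_i$ lie in the rectangle above, so $\eps^{(1)}-\eps^{(0)}\geq\delta_j/34$. The events
$$\mathcal E_i=\{|T_{n_j}-\eps^{(i)}|\geq\delta_j/68\},\qquad i=0,1,$$
therefore cover the sample space.

The first sample is the image under $Q$ of a sample from $P_\gamma$, and the law of the second does not depend on $\gamma$. By i), there is $i$ such that $\mathcal E_i$ has probability at least $3/8$ under the $i$-th mixture. By iii) and Chebyshev's inequality, $\|s_{B_j}-z_i\|\leq C/\sqrt{n_j}$ outside a set of $\mu_{j,i}$-probability at most $1/8$. Hence some point of the support of $\mu_{j,i}$ satisfies this bound and gives $\mathcal E_i$ probability at least $1/4$. We take it as the restriction of $\gamma$ to $B_j$.

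Consider the sequence $\gamma$ obtained after all steps. By (\ref{far}), the choices made after step $j$ change $P_\gamma^{\otimes n_j}$ by at most $1/n_j$ in total variation, and they change $S_\pm$ by at most $n_j^{-2}$. For the index $i$ selected at step $j$ we thus have $|\eps-\eps^{(i)}|=O(n_j^{-1/2})=o(\delta_j)$. It follows that
$$\liminf_jP\big(|T_{n_j}-\eps|\geq\delta_j/70\big)\geq1/4.$$
Since $\sqrt{n_j}\,\delta_j\to\infty$, the lemma is proved. \FIN

\noindent\textbf{Proof of Theorem \ref{lower}.} In both parts we choose $B_1,n_1,B_2,n_2,\dots$ in this order. Each $B_j$ is placed to the right of the previous blocks, and for $j\geq2$ so far out that $\sum_{k\geq\min B_j}\sqrt{t_k}\leq n_{j-1}^{-2}$. This ensures (\ref{far}). Then $n_j>n_{j-1}$ is taken so large that the amplitudes $g_k$, $k\in B_j$, defined below are at most $1/2$.

a) Replacing $w(t)$ by $\max(w(t),\sqrt t)$ keeps every $\mathcal I(w,c)$ infinite and does not decrease $J_w$. We may therefore assume that $w(t)\geq\sqrt t$. By (\ref{series}) we can choose $B_j$ with
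$$\Sigma_j:=\sum_{k\in B_j}\exp(-16^j\omega_k^2)\geq4.$$
For $k\in B_j$ let
$$d_k^2=\frac{2^{-j}}{w(t_k)},\qquad g_k=\frac{4^jw(t_k)}{t_k\sqrt{n_j}},\qquad\pi_k=\frac{\exp(-16^j\omega_k^2)}{\Sigma_j},$$
and let $d_k=1$ for the other $k\geq2$. Then $d_k\leq t_k^{-1/4}$ for $k\geq2$. Let $\mu_{j,0}$ be the point mass at zero. Under $\mu_{j,1}$ we draw one index $k$ with probability $\pi_k$, set $\gamma_k=g_k$, and set the other coordinates in $B_j$ to zero. The product $b_kg_k=2^{j-1}/\sqrt{n_j}=:\delta_j$ does not depend on $k$, so conditions ii) and iii) of Lemma \ref{assemble} hold.

When $\gamma$ vanishes on $B_j$, the functions $h_k$, $k\in B_j$, are centered and orthogonal in $L_2(P_\gamma)$, with squared norms $t_k$. The alternative with index $k$ has likelihood ratio $1+g_kh_k$ per observation, and $n_jt_kg_k^2=16^j\omega_k^2$. The $\chi^2$-divergence between the mixtures is therefore
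$$\sum_{k\in B_j}\pi_k^2\big((1+t_kg_k^2)^{n_j}-1\big)\leq\sum_{k\in B_j}\pi_k^2\exp(16^j\omega_k^2)=\frac1{\Sigma_j}\leq\frac14.$$
Total variation is at most $\frac12\sqrt{\chi^2}$, so i) holds too.

The sequence $\gamma$ given by Lemma \ref{assemble} has at most one nonzero coordinate in each block. By (\ref{squares}),
$$J_w(F,G)\leq\sum_{k:\gamma_k\neq0}d_k^2\,w(2t_k)\leq C+2\sum_j2^{-j}<\infty.$$
Since $w(t)\geq\sqrt t$, also $\sigma_\lambda<\infty$, and the pair is regular.

b) We use Lemma 1 in \cite{CL}, together with Bernstein's theorem, recalled there, that the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $L$ has error of exact order $1/L$. They give $c_0>0$ such that, for every even $L\geq2$, there are symmetric probabilities $\nu_{L,0},\nu_{L,1}$ on $[-1,1]$ with the same moments up to order $L$ and
$$\int|x|\,d\nu_{L,1}-\int|x|\,d\nu_{L,0}\geq c_0/L.$$
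Let $d_k=1$ for $2\leq k<16$. For $k\geq16$ let
$$v_k=\frac1{k\sqrt{\log k}\,\log\log k},\qquad d_k^2=\frac{v_k}{\sqrt{t_k}},\qquad L_k=2\lceil\log k\rceil.$$
Then $\sum kv_k^2<\infty$ and $\sum v_k/\sqrt{L_k}=\infty$. Choose $B_j\subset[16,\infty)$ with $\sum_{k\in B_j}v_k/\sqrt{L_k}\geq j$, and define $g_k>0$ by $n_jt_kg_k^2=e^{-3}L_k$. Under $\mu_{j,i}$ let the variables $\gamma_k/g_k$, $k\in B_j$, be independent with laws $\nu_{L_k,i}$.

We have $b_kg_k=\frac12e^{-3/2}v_k\sqrt{L_k/n_j}$. By symmetry of the priors, the means of $s_{B_j}$ differ by $(\delta_j,\delta_j)$, where
$$\delta_j\geq\sum_{k\in B_j}\frac{c_0b_kg_k}{2L_k}\geq\frac{c_0e^{-3/2}j}{4\sqrt{n_j}}.$$
The variances are at most $\sum_{k\in B_j}b_k^2g_k^2\leq n_j^{-1}\sum_kv_k^2L_k\leq C/n_j$. This proves ii) and iii).

For i), condition on the interval $I_k$ in which each observation falls. The law of these labels does not depend on $\gamma$. Given the labels, the groups of observations in different intervals are independent under both mixtures. Let $N_k$ be the size of the $k$-th group. Given $\gamma_k$, this group has density $\prod_r(1+\gamma_kh_k(x_r))$ with respect to the uniform law on $I_k^{N_k}$, and under that law the products of distinct factors $h_k(x_r)$ are orthonormal. The moments of $\gamma_k$ agree up to order $L_k$. Hence the squared $L_2$ distance between the two mixed densities is at most $4\sum_{l>L_k}\binom{N_k}lg_k^{2l}$.

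Since $N_k$ is binomial with parameters $n_j$ and $t_k$, we have $E\binom{N_k}l\leq(n_jt_k)^l/l!$. By Jensen's inequality and $l!\geq(l/e)^l$, the expected total variation distance for the $k$-th group is at most
$$\Big(\sum_{l>L_k}\frac{(e^{-3}L_k)^l}{l!}\Big)^{1/2}\leq\Big(\sum_{l>L_k}e^{-2l}\Big)^{1/2}\leq e^{-L_k}\leq k^{-2}.$$
Total variation is subadditive over products, and $\sum_{k\geq16}k^{-2}<1/4$. So i) holds and Lemma \ref{assemble} applies.

It remains to check the moments of the resulting pair. Since $d_{k+1}/d_k\to2^{1/4}$, we have $\sum_{l\leq k}d_l\leq Cd_k$ and $\sum_{l\leq k}d_l^2\leq Cd_k^2$. By (\ref{squares}), $\phi$ and $\psi$ vary by at most $\|a\|_\infty d_l^2$ across $Q(I_l)$. Hence $x^2$, $|\phi(x)|$ and $|\psi(x)|$ are at most $Cd_k^2$ on $Q(I_k)$, a set of probability $t_k$ under both $F$ and $G$. Finally,
$$\sum_{k\geq16}t_kd_k^4\log(e+d_k^2)\leq C\sum_{k\geq16}kv_k^2<\infty.$$
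Thus $X^2,Y^2,\phi(X),\psi(Y)\in L^2\log L$, and the pair is regular. \FIN

\begin{Nota}{\em
The proof of Lemma \ref{assemble} also works with $f(s,t)=s+t$. Hence no estimator of $\W^2(F,G)$ is $\sqrt n$-consistent at all pairs with finite fourth moments and continuous quantile functions. Under these assumptions alone, no bias correction computed from the data can turn the CLT of \cite{BGL} into one centered at the population cost. \FIN}
\end{Nota}

\end{document}
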